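# Adaptive graph reductions for hypergraph cuts with edge-dependent vertex weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperedge whose splitting penalty is a concave function of a sum of edge-dependent vertex weights (EDVWs) can be replaced by graph gadgets. We determine how much can be saved if the gadgets may be rebuilt over $r$ rounds. Suppose that every hyperedge has at most $n$ vertices and positive integer EDVWs of sum at most $W$, and let

$$\Phi=\min\{2^n,\;W,\;\epsilon^{-1/2},\;n^{1-1/r}\epsilon^{-1/(2r)}\}.$$

We show that $r$ maximum flow computations, each using $O(\Phi\log W)$ gadgets per hyperedge, give a $(1+\epsilon)$-approximate minimum $s$-$t$ cut. Conversely, consider any randomized scheme in which a hyperedge learns about the concave functions of the other hyperedges only through earlier rounds. Whatever gadgets it uses, in the worst case it spends $\Omega(\Phi/\log^3(1/\epsilon))$ bits on some hyperedge. The bounds agree up to polylogarithmic factors when $W$ and the penalties are integers of size at most $1/\epsilon$. For exact solutions with unrestricted numbers, such a scheme needs $\Omega(2^n/(r^2n))$ bits. Finally, if the concave functions can only be evaluated, in $r$ batches, then a graph with just two additional hyperedges can require $\Omega(2^{n/r}/n)$ evaluations to find a minimum cut.

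## 1 Introduction

Hypergraph minimum $s$-$t$ cuts are commonly computed by replacing each hyperedge with a small graph and calling a maximum flow solver. The replacement is chosen by looking at one hyperedge at a time, and its size governs the cost of the method. For submodular cardinality-based splitting functions, $|e|-1$ elementary gadgets represent a hyperedge $e$ exactly (Veldt et al. 2022), and $O(\epsilon^{-1}\log|e|)$ represent it within a factor $1+\epsilon$ (Benson et al. 2020).

Zhu and Segarra (2022) extended both results to penalties $g_e(\gamma_e(\mathcal S))$, where $\gamma_e(\mathcal S)$ is the sum of the EDVWs on one side of the cut and $g_e$ is concave. Their exact reduction uses one gadget per subset sum, hence up to $2^{|e|}-2$ gadgets. Their approximate reduction uses $O(\epsilon^{-1}\log\gamma_e(e))$ gadgets. High accuracy is thus much more expensive with EDVWs than without them.

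A lower bound for representing a single splitting function would not show that this expense is necessary, because we need only one minimum cut. We could solve a coarse reduction, inspect the flow, and rebuild the gadgets where accuracy turns out to matter. The question is how the size of the reduction depends on the number of such rounds.

**Contributions** We answer this question for *local* schemes, in which a hyperedge learns about the functions $g_{e'}$ of other hyperedges only through earlier rounds. Let every hyperedge have at most $n$ vertices and positive integer EDVWs of sum at most $W$. Put

$$K=\epsilon^{-1/2},\qquad \Phi=\min\{2^n,\;W,\;K,\;n(K/n)^{1/r}\}.\tag{1}$$

We give an $r$-round algorithm with approximation factor $1+\epsilon$ that uses $O(\Phi\log W)$ gadgets per hyperedge in each round (Theorem 3.3). Our main result is that every $r$-round local scheme with this guarantee spends $\Omega(\Phi/\log^3(1/\epsilon))$ bits on some hyperedge of some instance (Theorem 3.8). This allows arbitrary gadgets, randomization and unlimited computation. When $W$ and the penalties are integers of size at most $1/\epsilon$, it determines the optimal number of bits up to a polylogarithmic factor, in all four parameters at once.

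For exact solutions with unrestricted numbers, local schemes need $2^{n-o(n)}$ bits even with $2^{o(n)}$ rounds (Corollary 3.9). We also prove a lower bound on evaluations of the functions $g_e$ that needs only two hyperedges besides ordinary edges (Theorem 3.10). All lower bounds are worst-case over concave functions. They do not apply when all functions $g_e$ are known in advance.

**Paper outline** Section 2 collects background and earlier work. Section 3.1 defines local schemes and Section 3.2 gives the algorithm. The hard instances are built in Section 3.3 and analyzed in Section 3.4. Section 3.5 treats two hyperedges, and Section 4 concludes.

## 2 Preliminaries and related work

### 2.1 Hypergraph cuts with EDVWs

Let $\mathcal H=(\mathcal V,\mathcal E)$ be a hypergraph with terminals $s,t$. Parallel hyperedges are allowed. Each hyperedge $e$ has positive integer EDVWs $\gamma_e(v)$, and we write $\gamma_e(\mathcal S)=\sum_{v\in\mathcal S\cap e}\gamma_e(v)$. It also has a *profile*, that is, a concave function $g_e:[0,\gamma_e(e)]\to\mathbb R_{\ge0}$ vanishing at both endpoints.

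A *cut* is a set $\mathcal S\subset\mathcal V$ that contains $s$ but not $t$. Its weight is

$$\mathrm{cut}_{\mathcal H}(\mathcal S)=\sum_{e\in\mathcal E}g_e(\gamma_e(\mathcal S)),$$

and the least weight is $\mathrm{opt}(\mathcal H)$. A concave function of $\gamma_e(\mathcal S)$ is submodular in $\mathcal S$ (Zhu and Segarra 2022).

A profile is *symmetric* if $g_e(x)=g_e(\gamma_e(e)-x)$, and *integral* if it maps integers to integers. An *ordinary edge* of weight $c$ is a two-vertex hyperedge with unit EDVWs and profile $c\min\{x,2-x\}$. We write $[\,\cdot\,]$ for the indicator of a statement.

### 2.2 Gadgets and flows

Write $\Gamma=\gamma_e(e)$. The asymmetric gadget of Zhu and Segarra (2022) has one auxiliary vertex and $2|e|$ directed edges. It realizes the profile $a\min\{(\Gamma-b)x,\;b(\Gamma-x)\}$.

For a finite set of *knots* $P\subseteq[0,\Gamma]$ containing $0$ and $\Gamma$, let $g_e^P$ be the linear interpolation of $g_e$ on $P$. It is concave and at most $g_e$. It is realized by $|P|-2$ gadgets, one for each interior knot $b$, with $a\Gamma$ equal to the drop in slope at $b$. Hence knot sets $P_e$ define a graph with maximum flow value

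$$\nu=\min_{\mathcal S}\sum_e g_e^{P_e}(\gamma_e(\mathcal S))\le\mathrm{opt}(\mathcal H),\tag{2}$$

and a minimum cut of this graph restricts to a minimizer in (2). Taking all subset sums as knots gives the exact reduction.

Given a maximum flow, let $z_e(v)$ be the net flow from $v$ into the gadgets of $e$. Capacity constraints and flow conservation give, for all $A\subseteq e$ and all cuts $\mathcal S$,

$$z_e(A)\le g_e(\gamma_e(A)),\qquad \sum_e z_e(\mathcal S\cap e)=\nu.\tag{3}$$

We also use the fractional knapsack bound. For $z:e\to\mathbb R$, sort $e$ by non-increasing $z(v)/\gamma_e(v)$. Let $Z$ interpolate the points $(\gamma_e(A),z(A))$ over the prefixes $A$ of this order. Then

$$z(A)\le Z(\gamma_e(A))\quad\text{for all }A\subseteq e.\tag{4}$$

### 2.3 Iterative methods and lower bounds

The closest earlier lower bound is due to Veldt et al. (2021), building on Magnanti and Stratila (2012). It states that approximating $\sqrt x$ on $\{0,\dots,n\}$ takes $\Omega(\epsilon^{-1/2}\log n)$ linear pieces if $\epsilon\ge n^{-\delta}$ for a fixed $\delta<2$. It concerns one round, one type of gadget, and the preservation of all cut values.

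Axiotis et al. (2021) minimize sums of integer submodular functions by repeatedly approximating residual functions with graphs. They use $\widetilde O(n^2)$ maximum flow computations. Our algorithm follows the same principle, but it can shrink the gap by any chosen factor in each round. It also uses the sorting by ratios familiar from Fujishige and Iwata (1999), and the quadratic convergence of chord approximations (Rote 1992).

Our lower bound rests on pointer chasing (Nisan and Wigderson 1993). The disjunction of equality tests in Lemma 3.7, and the collision argument used for it, are adapted from Guruswami and Onak (2016). Assadi et al. (2019) encoded a pointer chasing problem in graph cuts using geometrically scaled capacities. We use such scaling too, together with the standard encoding of a bit by two complementary variables. The new ingredients are the constructions that store tables in concave profiles.

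## 3 Adaptive reductions with EDVWs

### 3.1 Local schemes

**Definition 1 (Local scheme).** In an $r$-round local scheme, the vertices, hyperedges, EDVWs, terminals and a random string are public. In each round, every hyperedge $e$ writes a self-delimiting binary string. This string may be any function of the public data, of $g_e$, and of all strings written in earlier rounds. After round $r$, a cut is computed from the public data and the strings.

The scheme has *accuracy* $\epsilon$ on a class of hypergraphs if, for each member, the cut has weight at most $(1+\epsilon)\mathrm{opt}$ with probability at least $2/3$. Its *cost* on the class is the worst-case total number of bits written by a single hyperedge.

A string may describe any gadget, and the flows and cuts of earlier graphs are functions of earlier strings. The definition therefore covers every method that rebuilds hyperedges separately, with finitely described gadgets, between $r$ calls to a solver. Some locality assumption is needed, since an unrestricted reduction could solve the problem itself.

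### 3.2 Refining the gadgets along a flow

We begin with two facts about interpolation.

**Lemma 3.1.** Let $N\ge1$ be an integer, let $h:[0,N]\to\mathbb R_{\ge0}$ be concave, and let $0<\eta\le1$. There is a set $P$ of $O(\eta^{-1/2}\log(2N))$ integer knots such that $h^P\ge(1-\eta)h$ at all integers.

*Proof.* Start with the knots $0,N,\lfloor N/2\rfloor,\lceil N/2\rceil$, and all $2^i$ and $N-2^i$ with $1\le 2^i\le N/2$. Consecutive knots $a<b$ satisfy either $b-a=1$, which needs no refinement, or $b-a\le\min\{a,N-b\}$.

In the second case put $H=\min\{h(a),h(b)\}$, so that $h\ge H$ on $[a,b]$. We may assume $H>0$, since otherwise $h$ is identically zero. Concavity and nonnegativity give $h(a),h(b)\le2H$. All increments $\Delta(x)=h(x+1)-h(x)$ with $a\le x<b$ lie between $-h(b)/(N-b)$ and $h(a)/a$. Hence $|\Delta(x)|\le2H/(b-a)$.

Let $J=\lceil\sqrt{2/\eta}\,\rceil$. Divide the unit steps $[x,x+1]$ into maximal runs on which both

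$$\left\lfloor \frac{J(x-a)}{b-a}\right\rfloor\quad\text{and}\quad\left\lfloor \frac{J(b-a)(\Delta(a)-\Delta(x))}{4H}\right\rfloor$$

are constant. Both quantities are monotone, so there are at most $2J$ runs. Add their endpoints as knots.

A run of at least two steps has length at most $2(b-a)/J$, and its increments vary by at most $4H/(J(b-a))$. At integers, the error of its chord is at most a quarter of the product of these bounds. This is $2H/J^2\le\eta H$. ∎

**Lemma 3.2.** Let the vectors $z_e$ satisfy (3). Sort each $e$ by non-increasing $z_e(v)/\gamma_e(v)$, and let $X_e$ consist of the $|e|+1$ prefix sums of its EDVWs. Then every cut $\mathcal S$ satisfies

$$\sum_e g_e^{X_e}(\gamma_e(\mathcal S))\ge\nu.$$

*Proof.* Let $Z_e$ be the function in (4). By (3), $Z_e\le g_e^{X_e}$ on $X_e$. Both functions are linear between these knots, so the inequality holds everywhere. Thus $z_e(\mathcal S\cap e)\le g_e^{X_e}(\gamma_e(\mathcal S))$. Sum over $e$ and apply (3). ∎

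So $|e|+1$ knots retain all the progress made by a flow. The next round only has to approximate the part of $g_e$ above their chords.

**Theorem 3.3.** Let $r\ge1$ and $0<\epsilon\le1$, and suppose that $2\le|e|\le n$ and $\gamma_e(e)\le W$ for all $e$. A cut of weight at most $(1+\epsilon)\mathrm{opt}(\mathcal H)$ can be found with at most $r$ maximum flow computations, each using $O(\Phi\log W)$ gadgets per hyperedge. The gadgets of $e$ depend only on $\gamma_e$, $g_e$, the parameters and the preceding flow.

*Proof.* Fix $\eta_1,\dots,\eta_r\in(0,1/2]$. Start with $X_e=\{0,\gamma_e(e)\}$ and $\nu_0=0$.

In round $j$, the function $g_e-g_e^{X_e}$ is nonnegative and concave between consecutive points of $X_e$. Apply Lemma 3.1 with $\eta_j$ on each such interval. This gives knots $P_e\supseteq X_e$ with

$$g_e^{P_e}\ge(1-\eta_j)g_e+\eta_jg_e^{X_e}$$

at all integers. Compute a maximum flow of the resulting graph, of value $\nu_j$, and a minimizer $\mathcal S_j$ in (2). Then update $X_e$ as in Lemma 3.2.

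By (2) and Lemma 3.2, whose conclusion is trivial for the initial $X_e$,

$$\mathrm{opt}\ge\nu_j\ge(1-\eta_j)\,\mathrm{cut}_{\mathcal H}(\mathcal S_j)+\eta_j\nu_{j-1}.$$

Hence both $\mathrm{opt}-\nu_j$ and $(1-\eta_j)(\mathrm{cut}_{\mathcal H}(\mathcal S_j)-\mathrm{opt})$ are at most $\eta_j(\mathrm{opt}-\nu_{j-1})$. It follows that

$$\mathrm{cut}_{\mathcal H}(\mathcal S_r)\le(1+2\eta_1\cdots\eta_r)\,\mathrm{opt}.\tag{5}$$

Round 1 uses $O(\eta_1^{-1/2}\log W)$ gadgets for $e$. Round $j\ge2$ uses $O(|e|\eta_j^{-1/2}\log W)$.

If $\Phi$ equals $2^n$ or $W$, use the exact reduction. If $\Phi=K$, use one round with $\eta_1=\epsilon/2$. Otherwise $K>n$, and we take $\eta=\frac12(n/K)^{2/r}$, $\eta_1=\eta/n^2$, and $\eta_j=\eta$ for $j\ge2$. ∎

For integral profiles with $\mathrm{opt}\le U$, take every $\eta_j=1/2$ in (5). An exact minimum cut is then found in $O(\log(2U))$ rounds, each with $O(|e|\log W)$ gadgets for $e$.

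### 3.3 Storing tables in hyperedges

In this section, profiles are specified at integers and extended linearly. A hyperedge whose profile depends on hidden data is called *private*.

The first construction stores an arbitrary table. It has an output vertex $v$ and $d\ge0$ address pairs $(u_a,\bar u_a)$. A cut selects the address

$$\alpha=\sum_{a=1}^d2^{a-1}[u_a\in\mathcal S].$$

The address is *valid* if $\mathcal S$ contains exactly one vertex of each pair.

**Lemma 3.4 (Lookup).** Let $\theta:\{0,\dots,2^d-1\}\to\{0,1\}$ and $D=2^{d+1}$. There are one private hyperedge and a set of ordinary edges whose total penalty on each cut is

$$D(D-1)+\big[\,[v\in\mathcal S]\ne\theta(\alpha)\,\big]-R(\mathcal S),$$

where $0\le R\le D^2$, and $R=0$ if the address is valid. The private hyperedge has $d+3$ vertices, including $s$ and $t$, and total EDVW $D+1$. Its profile is integral, with slopes of absolute value at most $D+1$. The ordinary edges have integer weights at most $D(D-1)$. Only the private profile depends on $\theta$.

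*Proof.* Let $e=\{s,t,v,u_1,\dots,u_d\}$. Give weight $1$ to $s,t,v$ and weight $2^a$ to $u_a$. On a cut,

$$x=\gamma_e(\mathcal S)=1+[v\in\mathcal S]+2\alpha\in\{1,\dots,D\},$$

and $x$ determines both $\alpha$ and $[v\in\mathcal S]$. Let $\pi(x)$ be the mismatch indicator in the statement, and put $\pi(0)=\pi(D+1)=0$. Define

$$g_e(x)=x(D+1-x)+\pi(x).$$

The quadratic has second differences $-2$, and $\pi$ has second differences at most $2$. So $g_e$ is a profile, and its slopes obey the stated bound.

Assign weight $2^a$ to $\bar u_a$ as well. Join every two vertices of $e\cup\{\bar u_1,\dots,\bar u_d\}$, at least one of them barred, by an ordinary edge whose weight is the product of their weights. These edges and the quadratic term together form the cut function of a weighted clique, of total vertex weight $2D-1$.

Write the weight of its source side as $D-1+\zeta$. The clique contributes

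$$(D-1+\zeta)(D-\zeta)=D(D-1)-\zeta(\zeta-1).$$

Put $R=\zeta(\zeta-1)$. It is nonnegative because $\zeta$ is an integer, and at most $D^2$ because the left side is nonnegative. For a valid address, $\zeta=[v\in\mathcal S]$, so $R=0$. ∎

We now chain lookups. Let $b,\ell\ge1$ and $k=2^b$. A *chase* consists of tables

$$T_1:\{0\}\to\{0,\dots,k-1\},\qquad T_2,\dots,T_r:\{0,\dots,k-1\}\to\{0,\dots,k-1\},$$

$$T_{r+1},T'_{r+1}:\{0,\dots,k-1\}\to\{0,1\}^\ell.$$

Its pointers are $p_0=0$ and $p_j=T_j(p_{j-1})$. It is *good* if $T_{r+1}(p_r)=T'_{r+1}(p_r)$. Put

$$m=2\max\{b,\ell\},\qquad\rho=4mk^2+1.$$

For a private hyperedge $e$, write $B_e$ for its total EDVW. Write $L_e$ for an integer bound on the absolute values of its slopes that does not depend on the hidden data.

**Lemma 3.5.** Every chase is encoded by a hypergraph with integral profiles such that $\mathrm{opt}=C_0$ if the chase is good and $\mathrm{opt}>C_0$ otherwise. It consists of ordinary edges of weight at most $C_0$, and $2rb+2\ell$ private hyperedges that contain $s,t$ and satisfy $|e|\le b+3$ and $B_e\le2k+1$. Each private profile depends on one table. Everything else, including the integer $C_0$, is independent of the tables. Moreover,

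$$C_0\le\sum_{e\text{ private}}L_eB_e\le10m\rho^r.$$

*Proof.* Level $0$ is empty. Level $j\in\{1,\dots,r\}$ has $b$ pairs $(u_{j,a},\bar u_{j,a})$. Level $r+1$ has vertices $y_1,\dots,y_\ell$.

The vertices of level $j$ are outputs of lookups addressed by level $j-1$, with all penalties multiplied by $\kappa_j=\rho^{r+1-j}$. The lookup for $u_{j,a}$ stores the $a$th least significant bit of $T_j$, and the lookup for $\bar u_{j,a}$ stores its negation. Each $y_c$ has two lookups, storing bit $c$ of $T_{r+1}$ and of $T'_{r+1}$. Each level has at most $m$ lookups. Let $C_0$ be the sum of the constant terms $\kappa_jD(D-1)$ of all lookups.

Call level $j\le r$ *correct* if its address is valid and equals $p_j$. If all these levels are correct, the cut weight is $C_0$ plus the Hamming distances from $([y_c\in\mathcal S])_c$ to $T_{r+1}(p_r)$ and to $T'_{r+1}(p_r)$. This can equal $C_0$ exactly when the chase is good.

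Otherwise, let $i$ be the first incorrect level. All lookups of levels up to $i$ have $R=0$, and some lookup of level $i$ has a mismatch. Since $D\le2k$, the cut weight exceeds $C_0$ by at least

$$\kappa_i-4mk^2\sum_{j>i}\kappa_j>\kappa_i-4mk^2\frac{\kappa_i}{\rho-1}=0.$$

Finally, take $L_e=\kappa_jB_e$ at level $j$. Each constant term is at most $L_eB_e$. We have $B_e=3$ at level 1 and $B_e=2k+1$ at later levels, so

$$\sum_eL_eB_e\le9m\rho^r+m(2k+1)^2\frac{\rho^r}{\rho-1}\le10m\rho^r.$$

This completes the proof. ∎

To obtain the dependence on $n$ in (1), we place many instances in series and merge corresponding private hyperedges.

**Lemma 3.6 (Series composition).** Let $\mathcal H_1,\dots,\mathcal H_q$ have integral profiles and differ only in their private profiles. Suppose that the private hyperedges contain both terminals, that all other hyperedges are ordinary edges of weight at most an integer $C_0$, and that $\mathrm{opt}(\mathcal H_i)\ge C_0$ for all $i$. Put

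$$C=C_0+q^2\sum_{e\text{ private}}L_eB_e.$$

There is a hypergraph $\mathcal H^*$ with the following properties.

1. Each private $e$ yields one private hyperedge with $q(|e|-1)+1$ vertices and total EDVW $2qB_e$. Its profile depends only on the $q$ profiles of $e$. All other hyperedges are fixed ordinary edges.
2. All profiles are symmetric and integral. Their values and $\mathrm{opt}(\mathcal H^*)$ are at most $2C+1$.
3. In any minimum cut, the side of one fixed vertex tells whether $\mathrm{opt}(\mathcal H_i)=C_0$ for some $i$.

*Proof.* Take the $\mathcal H_i$ to be disjoint, with terminals $s_i,t_i$. Fix a private $e$, write $B=B_e$ and $L=L_e$, and let $h_i$ be the profile of its $i$th copy $e_i$. Replace the copies by $e^*=e_1\cup\dots\cup e_q$, with inherited EDVWs $\gamma$. Put $\lambda_i=(2(q-i)+1)L$ and define

$$g((i-1)B+x)=B\sum_{j<i}\lambda_j+\lambda_ix+h_i(x),\qquad0\le x\le B.$$

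The slopes of the $i$th piece lie in $[2(q-i)L,\;2(q-i+1)L]$. Hence $g$ is concave and non-decreasing, and $g(qB)=q^2LB$.

Put $z(v)=\lambda_i\gamma(v)$ for $v\in e_i$, and $F(A)=g(\gamma(A))-z(A)$ for $A\subseteq e^*$. The function $F$ is submodular. It is nonnegative by (4), and it vanishes on each $E_i=e_1\cup\dots\cup e_i$, including $E_0=\emptyset$. By submodularity, taking an intersection or a union with such a set cannot increase $F$. Therefore, for every $i$,

$$F(A)\ge F\big((A\cap E_i)\cup E_{i-1}\big)=h_i(\gamma(A\cap e_i)).\tag{6}$$

For every private $e$ and every $v\in e^*\setminus\{s_1\}$, add an ordinary edge $\{s_1,v\}$ of weight $z(v)$. Identify $t_i$ with $s_{i+1}$, adding their EDVWs, and use $s_1,t_q$ as terminals. Increase the EDVW of $t_q$ in $e^*$ by $qB$, and extend $g$ by $g(x)=g(2qB-x)$. This makes $g$ a symmetric profile without changing its value on any cut.

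Given a cut, let $A$ be its part in $e^*$ before the identifications. The hyperedge $e^*$ and its new edges contribute

$$g(\gamma(A))+z(e^*\setminus A)=q^2LB+F(A).$$

Every cut contains $s_i$ but not $t_i$ for some $i$. By (6), its weight is at least $q^2\sum_eL_eB_e+\mathrm{opt}(\mathcal H_i)$. Equality holds for the cut formed by all copies before $i$ and a minimum cut of $\mathcal H_i$. The optimum is thus $C$ if some $\mathrm{opt}(\mathcal H_i)$ equals $C_0$, and at least $C+1$ otherwise.

Finally, double all penalties and attach a new sink to $t_q$ by an edge of weight $2C+1$. The lightest cut containing $t_q$ has weight $2C+1$. The lightest cut avoiding $t_q$ has weight $2C$ in the first case, and at least $2C+2$ in the second. This proves property 3. Properties 1 and 2 follow from the construction. ∎

### 3.4 Optimality of the trade-off

Consider $q$ chases, indexed by superscripts, with $\ell=\lceil\log_2(12q)\rceil$. There are $r+2$ players. For $j\le r+1$, player $j$ holds $T_j^1,\dots,T_j^q$. The last player holds the primed tables. In each round, all players broadcast simultaneously.

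**Lemma 3.7.** Suppose that an $r$-round protocol with public randomness decides from its transcript whether some chase is good, with error at most $1/3$. If it always writes at most $M$ bits in total, then $M\ge qk/(64r)$.

*Proof.* Choose all table entries independently and uniformly, and for now fix the random string. Let $M_j$ be the expected number of bits written by player $j$.

Let $\Pi_j$ consist of the messages of rounds $1,\dots,j$ and the pointers $p_1^i,\dots,p_j^i$ of all chases. We regard the pointers $p_j^i$ as announced for free by player $j$ after round $j$. Each announcement is a function of one player's input and of earlier announcements. Conditioning on it therefore keeps the inputs independent, and changes only the distribution of that player's input.

Write $\delta(Y\mid\Pi)$ for the expected total variation distance between the law of $Y$ given $\Pi$ and the uniform law. With $p^i_{r+1}=T^i_{r+1}(p^i_r)$, put

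$$\Delta_j=\frac1q\sum_i\delta(p^i_{j+1}\mid\Pi_j).$$

Then $\Delta_0=0$.

Fix $1\le j\le r$. Let $\Pi'$ be $\Pi_{j-1}$ together with the message of player $j+1$ in round $j$. Let $\tau_{i,a}\in[0,1]$ be the distance from uniform of the law of $T^i_{j+1}(a)$ given $\Pi'$.

No pointer of player $j+1$ has been announced for free in $\Pi'$. By the chain rule, the mutual information between $\Pi'$ and that player's input is at most $M_{j+1}$. Subadditivity of entropy and Pinsker's inequality give

$$\mathbb E\sum_{i,a}\tau_{i,a}^2\le M_{j+1}.$$

The tables of player $j+1$ have the same law given $\Pi_j$ as given $\Pi'$. Hence $\delta(p^i_{j+1}\mid\Pi_j)=\mathbb E\,\tau_{i,p^i_j}$. Also, $p^i_j$ has the same law given $\Pi'$ as given $\Pi_{j-1}$. Replacing it by a uniform index and applying the Cauchy–Schwarz inequality yields

$$\Delta_j\le\Delta_{j-1}+\frac1{qk}\,\mathbb E\sum_{i,a}\tau_{i,a}\le\Delta_{j-1}+\sqrt{\frac{M_{j+1}}{qk}}.$$

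Thus $\Delta_r\le\sqrt{rM/(qk)}$. The same bound holds with the primed tables in place of the $T^i_{r+1}$.

Let $G_i$ be the event that chase $i$ is good, so that $\Pr(G_i)=2^{-\ell}$. Given $\Pi_r$, its two final values are independent. Let their laws be $\mu,\mu'$, at distances $\sigma_i,\sigma'_i$ from uniform. Apply $xx'\ge x+x'-1$ to $x=\min\{1,2^\ell\mu(y)\}$ and $x'=\min\{1,2^\ell\mu'(y)\}$, and sum over $y$. This gives

$$\Pr(G_i\mid\Pi_r)=\sum_y\mu(y)\mu'(y)\ge2^{-\ell}(1-\sigma_i-\sigma'_i).$$

The answer of the protocol is a function of $\Pi_r$. By Bayes' rule,

$$\frac1q\sum_i\Pr(\text{no}\mid G_i)\ge\Pr(\text{no})-2\sqrt{\frac{rM}{qk}}.$$

Now average over the random string. The left side is at most $1/3$, while $\Pr(\text{no})\ge2/3-q2^{-\ell}\ge7/12$. Hence $\sqrt{rM/(qk)}\ge1/8$. ∎

Encode the $q$ chases by Lemma 3.5 and combine them by Lemma 3.6. The resulting hypergraphs satisfy

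$$|e|\le q(b+2)+1,\qquad\gamma_e(e)\le5qk,\qquad2C+1\le41mq^2\rho^r.\tag{7}$$

The players can simulate any local scheme on them. Each private profile is known to one player, and everyone can compute the strings of the fixed ordinary edges. By Lemma 3.7, an $r$-round local scheme that finds a minimum cut of each of these hypergraphs with probability at least $2/3$ has cost at least

$$\frac{qk}{64r\,(2rb+2\ell)}.\tag{8}$$

**Theorem 3.8.** Let $n,W\ge4$, $r\ge1$ and $0<\epsilon\le1/16$. Consider the hypergraphs with $|e|\le n$ and $\gamma_e(e)\le W$ whose profiles are symmetric, integral and bounded by $1/\epsilon$. Every $r$-round local scheme with accuracy $\epsilon$ on this class has cost

$$\Omega\!\left(\Phi/\log^3(1/\epsilon)\right).$$

If $W\le1/\epsilon$, some deterministic such scheme has cost $O(\Phi\log^3(1/\epsilon))$. The implied constants are absolute.

*Proof.* Put $\Lambda=\log_2K\ge2$. In both cases below we ensure that $2C+1<K^2=1/\epsilon$. Since cut weights are integers, every $(1+\epsilon)$-approximate cut is then a minimum cut.

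(i) Suppose that $\Phi>64n\Lambda$. Let $k=2^b$ be the largest power of two not exceeding $\Phi/(32n\Lambda)$. Then $k\ge2$, and (1) gives

$$k\le\frac{2^n}{32},\qquad k\le\frac{(K/n)^{1/r}}{32\Lambda}.$$

In particular, $b+3\le n$ and $rb\le\Lambda$. Take $q=\lfloor(n-1)/(b+2)\rfloor$, so that $n/(12b)\le q\le n$. Since $K\ge\Phi>64n$, we have $\ell\le\log_2(24n)\le\Lambda$, and so $m\le2\Lambda$.

By (7), $|e|\le n$ and $\gamma_e(e)\le5nk\le\Phi\le W$. Moreover,

$$\rho\le5mk^2\le\frac{10}{1024\Lambda}\,(K/n)^{2/r},$$

and therefore

$$2C+1\le82\Lambda n^2\cdot\frac{10}{1024\Lambda}\,(K/n)^2<K^2.$$

The hard instances thus belong to the class. By (8), the cost is at least

$$\frac{nk}{768\,rb\cdot4\Lambda}\ge\frac{nk}{3072\Lambda^2}=\Omega(\Phi/\Lambda^3).$$

(ii) Suppose that $\Phi\le64n\Lambda$. Let $q=\lfloor\min\{n,W,K\}/4\rfloor$, so that $q\ge1$ and $q=\Omega(\Phi/\Lambda)$. Two players hold subsets of $\{1,\dots,q\}$. Deciding with error at most $1/3$ whether the subsets intersect requires $\Omega(q)$ bits, for any number of rounds (Kalyanasundaram and Schnitger 1992; Razborov 1992).

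Let $\mathcal H_i$ consist of two private hyperedges $\{s,t\}$ with unit EDVWs, one per player. The penalty of a player's hyperedge is $0$ if that player's subset contains $i$, and $1$ otherwise. Apply Lemma 3.6 with $C_0=0$, $B_e=2$ and $L_e=1$. The result satisfies

$$|e|\le q+1\le n,\qquad\gamma_e(e)\le4q\le W,\qquad2C+1=8q^2+1<K^2.$$

A minimum cut tells whether the subsets intersect. Hence one of the two private hyperedges writes $\Omega(q)$ bits.

For the upper bound, run the algorithm of Theorem 3.3 with $\min\{r,\lceil\Lambda\rceil\}$ rounds. This changes $\Phi$ by a factor of at most $2$. In each round, a hyperedge writes its $O(\Phi\log W)$ knots and their values, using $O(\log(1/\epsilon))$ bits per knot. ∎

The theorem shows when rounds help. If $\epsilon\ge n^{-2}$ or $W\le n$, then $\Phi$ does not depend on $r$, and one round is optimal up to logarithmic factors. For large weights and high accuracy, $r$ rounds replace the excess factor $K/n$ by its $r$th root.

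Without a bound on the penalties, even many rounds do not remove the exponential size of the exact reduction.

**Corollary 3.9.** Let $n\ge4$. Every $r$-round local scheme with accuracy $0$ on all hypergraphs with $|e|\le n$ and symmetric integral profiles has cost $\Omega(2^n/(r^2n))$. The hard instances have $O(rn)$ vertices, and their numbers have $O(rn)$ bits.

*Proof.* Take $q=1$, $b=n-3$ and $\ell=4$ in (7) and (8). ∎

### 3.5 Two hyperedges

We now restrict access to the profiles. An algorithm knows everything else, but it can only evaluate the profiles, at arbitrary real points, in $r$ successive batches.

If only one profile $g_e$ is unknown, one batch of at most $|e|+1$ evaluations suffices. Indeed, let $F$ be the rest of the cut function. An optimum occurs along a chain of minimizers of $F(\mathcal S)+\lambda\gamma_e(\mathcal S)$, $\lambda\in\mathbb R$, and this chain does not depend on $g_e$ (Fujishige and Iwata 1999). With two unknown profiles, exponentially many evaluations can be necessary.

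**Theorem 3.10.** For every $N\ge1$ there is a hypergraph on $2N+2$ vertices, consisting of fixed ordinary edges and two hyperedges of size $N+2$ with fixed EDVWs, with the following property. Suppose that a randomized algorithm finds a minimum cut with probability at least $2/3$ for every choice of the two symmetric profiles, using $r$ batches of at most $M$ evaluations. Then

$$M\ge\frac{2^{(N-1)/r}}{2N+2}.$$

*Proof.* Let $\omega_a=8^{N-a}$ for $1\le a\le N$, and let $\Gamma=1+2\sum_a\omega_a$. The first hyperedge consists of $s,u_1,\dots,u_N,t$, with EDVWs $1,2\omega_1,\dots,2\omega_N,\Gamma$. Encode a cut by $\chi_a=1$ if $u_a\in\mathcal S$ and $\chi_a=-1$ otherwise. Its EDVW sum is $x(\chi)=1+\sum_a\omega_a(\chi_a+1)$.

For a hidden string $p\in\{\pm1\}^N$, let $c(\chi,p)$ be the length of the longest common prefix of $\chi$ and $p$. Put

$$f_p(\chi)=-\sum_{a<a'}\omega_a\omega_{a'}\chi_a\chi_{a'}-\sum_{a\le c(\chi,p)}\omega_a^2.$$

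We first show that the points $(x(\chi),f_p(\chi))$ have a concave interpolation. Consecutive points come from strings $(\xi,-1,1,\dots,1)$ and $(\xi,1,-1,\dots,-1)$, where $\xi$ has some length $a-1$. Their horizontal distance is at least $\frac{12}7\omega_a$. The quadratic term has slope exactly $-\mu_\xi$ between them, where $\mu_\xi=\sum_{i<a}\omega_i\xi_i$. The other term changes by at most $\frac{64}{63}\omega_a^2$. So the slope of the segment is within $\frac35\omega_a$ of $-\mu_\xi$.

Of two adjacent segments, one has index $N$ and the other has an index $a<N$. From the left segment to the right one, $\mu_\xi$ increases by

$$\omega_a-\sum_{a<i<N}\omega_i\ge\tfrac67\omega_a>\tfrac35(\omega_a+\omega_N).$$

Hence the slopes decrease.

Set $g_p(0)=0$ and $g_p(x(\chi))=f_p(\chi)+c_1x(\chi)+c_2$. Choose $c_1$ and then $c_2$ large, independently of $p$, so that the interpolation is non-decreasing and concave on $[0,\Gamma]$. Reflecting it about $\Gamma$ gives a symmetric profile.

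The second hyperedge consists of $s,\bar u_1,\dots,\bar u_N,t$, with the same EDVWs and with profile $g_{-p}$. Join $s$ to $u_a$ and to $\bar u_a$ by edges of weight $2c_1\omega_a$, which cancel the linear terms. For $a\ne a'$, join $u_a$ to $\bar u_{a'}$ by an edge of weight $2\omega_a\omega_{a'}$. Up to a constant, the cut $(\chi,\bar\chi)$ has weight

$$-\sum_{a<a'}\omega_a\omega_{a'}(\chi_a+\bar\chi_a)(\chi_{a'}+\bar\chi_{a'})-\sum_{a\le c(\chi,p)}\omega_a^2-\sum_{a\le c(-\bar\chi,p)}\omega_a^2.$$

Suppose that it first differs from $(p,-p)$ at index $i$. Compared with $(p,-p)$, the last two terms increase by at least $\omega_i^2$. The first decreases by at most

$$4\sum_{i\le a<a'}\omega_a\omega_{a'}\le\tfrac47\cdot\tfrac{64}{63}\,\omega_i^2<\omega_i^2.$$

Thus $(p,-p)$ is the unique minimum cut.

Each evaluation is determined by $c(\chi,p)$ for at most two strings $\chi$. Among the at most $2M$ strings of a batch, let $\chi^*$ maximize $c(\chi,p)$. For each of these strings, $c(\chi,p)=\min\{c(\chi,\chi^*),c(\chi^*,p)\}$. A batch therefore has at most $2M(N+1)$ outcomes.

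For some fixed random string, the algorithm succeeds on at least two thirds of all $p$, and these require distinct outputs. Hence $(2M(N+1))^r\ge2^{N-1}$. ∎

Polynomially many evaluations therefore require $\Omega(N/\log N)$ batches. Chakrabarty et al. (2022) proved a bound of this order for general submodular function minimization, also by revealing a minimizer in successive layers. Theorem 3.10 shows that it already holds for a known graph with two additional hyperedges, even when their profiles can be evaluated separately.

## 4 Conclusion

For integer data of size at most $1/\epsilon$, the quantity $\Phi$ in (1) gives the optimal cost of an $r$-round local reduction up to polylogarithmic factors. The gadgets of Zhu and Segarra (2022) attain this cost when their knots are placed according to the preceding flow. Three questions remain.

(i) Our lower bound counts bits, and each gadget in the algorithm has $2|e|$ edges. Can this factor be removed from the edge count while keeping the same number of rounds and an efficient construction?

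(ii) The upper and lower bounds in Theorem 3.8 differ by a factor $O(\log^6(1/\epsilon))$. What is the correct power of the logarithm?

(iii) Do $2^{O(N/r)}\mathrm{poly}(N)$ evaluations in $r$ batches suffice for two arbitrary profiles, matching Theorem 3.10?
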